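# A short proof of the compression theorem for quantum population coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Bai, Chiribella, and Hayashi showed that $n$ copies of a quantum state with $f$ independent parameters fit into about $(f/2)\log n$ bits and qubits, that the fraction of qubits can be arbitrarily small, and that the total size is optimal. We give a short proof of their theorem that uses neither quantum local asymptotic normality nor amplifiers. It covers qudit states with full rank and non-degenerate spectrum, as well as displaced thermal states. We make explicit the conditions on which the original argument relies: the parameter set is compact, the parametrization is non-singular, and the eigenbasis is fixed when no quantum parameter is present. With the same memory, governed by a slack parameter $\delta\le 1/2$, we obtain error $O(n^{-\gamma})$ for every $\gamma<\delta$, where the original exponent was at most $\delta/2$. Below the optimal rate, the error tends to one.

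## I. Introduction

Tomography, cloning, and metrology all start from many systems prepared in the same unknown state $\rho_\theta$. If the systems have to be stored or transmitted before use, one would like to know the smallest memory from which $\rho_\theta^{\otimes n}$ can be recovered for every $\theta$. This task was named *compression for quantum population coding* in [1]. Unlike Schumacher compression [2], it does not require correlations with a purifying system to be preserved, and its cost grows only logarithmically with $n$.

The task was first studied for pure qubits [3], and then for mixed states [4]. The optimal rate was found for qubits in [5] and for classical distributions in [6]. The general theorem is due to Yang, Bai, Chiribella, and Hayashi [1]. Their protocol spends some copies on tomography, converts the others into a Gaussian state, and makes up for the lost copies with an amplifier. The conversion rests on a quantitative form of quantum local asymptotic normality (Q-LAN) [7], which is a substantial theorem in its own right. A similar strategy was later applied to shallow-circuit states [8].

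The closest recent work is by Hayden, Maloney, Wang, and Yang [9]. For a known spectrum and a completely unknown eigenbasis, they determine the total memory cost, including its additive constant. Their protocol extends the qubit scheme of [5] by means of a generalization of Werner's cloner [10], also used by Fei and Wang [11]. Their compression theorem does not cover unknown spectra, restricted families of eigenbases, or a mostly classical memory.

In this paper we prove the complete theorem of [1] by a direct argument with three steps.

1. A gentle measurement on *all* the copies locates the state roughly. No copy is lost, so nothing has to be amplified. We take this measurement from Bennett, Harrow, and Lloyd [12], who built on [13].
2. The input is converted into a classical label and a state of essentially polylogarithmic rank. For displaced thermal states we use beam splitters and binned photon counting, as in [1]. For qudits we use the channels of [5], [9], [11], which we analyze through two short operator inequalities. The label is an approximate sufficient statistic, in the spirit of [6].
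3. The quantum memory holds the span of the approximate supports of all the states compatible with the rough location. Its dimension is bounded by counting points.

The qudit argument needs no Gaussian approximation, and the eight thermal cases of [1] are treated together. Apart from elementary probability and quantum optics, we use only the gentle measurement lemma and four textbook facts about representations of $GL(d)$.

Section II states the theorem. Section III carries out steps 1 and 3, which are common to both kinds of states. Step 2 is carried out for displaced thermal states in Section IV and for qudits in Section V. Section VI proves optimality, and Section VII concludes.

## II. Main result

A *qudit family* consists of states

$$\rho_\theta=U_\theta\,\mathrm{diag}(\mu_1,\dots,\mu_d)\,U_\theta^\dagger,\qquad \mu_1>\dots>\mu_d>0 .$$

The vector $\theta=(\xi,(\mu_j)_{j\in F})\in\Theta$ lists the independent parameters. There are $f_q$ quantum parameters $\xi$ and $f_c=|F|$ classical parameters, where $F\subseteq\{1,\dots,d-1\}$. The other $\mu_j$ with $j<d$ are fixed, and $\mu_d=1-\sum_{j<d}\mu_j$. The unitary $U_\theta$ may be any smooth function of $\theta$. This includes the exponential parametrization of [1], with any subset of its coordinates held fixed.

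A *displaced thermal family* consists of states

$$\rho_{\alpha,\beta}=D_\alpha\,\rho_{0,\beta}\,D_\alpha^\dagger,\qquad \rho_{0,\beta}=(1-\beta)\sum_{j\ge0}\beta^j|j\rangle\langle j| ,$$

where $D_\alpha$ is the displacement operator and $0\le\beta<1$. The quantum parameters are $|\alpha|$ and $\varphi=\arg\alpha$, and the classical parameter is $\beta$. Each is fixed or ranges over an interval. Again $\theta$ lists the independent ones.

Put $f=f_c+f_q$. We assume $f\ge1$, since otherwise there is nothing to store. We call a family *regular* if the following conditions hold.

- **(A1)** The set $\Theta\subset\mathbb R^f$ is compact and has non-empty interior.
- **(A2)** For qudits, the derivative of $\theta\mapsto\rho_\theta$ is injective on $\Theta$. For displaced thermal states, $|\alpha|$ is not fixed to zero when $\varphi$ is independent.
- **(A3)** If $f_q=0$, the eigenbasis does not depend on $\theta$.

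These conditions are implicit in [1]. Compactness underlies its finite lattice of estimates and its uniform error bounds. Condition (A2) corresponds to its "Euclidean expansion" of the trace distance, used in both halves of its proof. Condition (A3) is its convention that the quantum parameters determine the eigenbasis. When $f_q\ge1$, we also allow the eigenbasis to move with $\mu$.

A protocol is a pair of channels, an encoder $\mathcal E_n$ and a decoder $\mathcal D_n$, both independent of $\theta$. Its error is

$$\epsilon=\sup_{\theta\in\Theta}\tfrac12\left\|\mathcal D_n\circ\mathcal E_n(\rho_\theta^{\otimes n})-\rho_\theta^{\otimes n}\right\|_1 .$$

Logarithms written $\log$ are in base two.

**Theorem 1.** *Consider a regular family of qudit states or displaced thermal states, and let $0<\gamma<\delta\le1/2$. For all large $n$ there is a protocol with error $O(n^{-\gamma})$ that uses at most*

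$$[(1/2+\delta)f_c+f_q/2]\log n\ \text{ classical bits}\qquad\text{and}\qquad f_q\,\delta\log n\ \text{ qubits}.$$

*Conversely, for every $\delta'>0$, protocols using at most $(f/2-\delta')\log n$ bits and qubits in total have error tending to one.*

Theorem 1 of [1] has the same memory sizes, with $\delta<2/9$. Its error is $O(n^{-\delta/2})$, plus a Q-LAN term $O(n^{-\kappa(\delta)})$ for qudits. It follows by taking $\gamma=\delta/2$.

Throughout the proof, $n$ is large and

$$\eta=n^{-\gamma},\qquad \ell=\frac{\log n}{\sqrt n},\qquad K=\lceil\log^3n\rceil .$$

Since $\gamma<1/2$, both $\ell$ and $n\ell^3$ are $O(\eta)$. Implicit constants may depend on the family, but never on $\theta$ or on a measurement outcome. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. States are compared in trace norm, and $\|\cdot\|$ denotes the maximum norm on real coordinates.

## III. Gentle estimation and truncation

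### A. Locating the state

The *location* of $\rho_\theta$ is the point $x_\theta\in\mathbb R^h$ given by $x_\theta=\rho_\theta\in\mathbb R^{d^2}$ for qudits and by $x_\theta=\alpha\in\mathbb R^2$ for displaced thermal states. There is a measurement on $\rho_\theta^{\otimes n}$ with outcome $\hat x$ such that

$$\mathrm{Prob}\big[\|\hat x-x_\theta\|>\ell\big]\ \text{ is negligible.}\tag{1}$$

For qudits, measure each of the $d^2$ coordinate observables on its own group of $\lfloor n/d^2\rfloor$ copies, and apply Hoeffding's inequality. For displaced thermal states, average the heterodyne outcomes of the $n$ modes. The average is Gaussian, with mean $\alpha$ and variance $O(1/n)$.

We use the gentle measurement lemma [14] in the following form: for a state $\tau$ and an operator $0\le M\le I$,

$$\big\|\sqrt M\,\tau\sqrt M-\tau\big\|_1\le2\sqrt{1-\mathrm{Tr}\,M\tau}\,.\tag{2}$$

As in [12], we make the measurement (1) gentle by grouping its outcomes into randomly placed bins. Set $N=\lceil1/\eta\rceil$ and $R=3N\ell$.

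**Lemma 1 (Gentle estimation).** *There is an instrument with outcome $z\in\mathbb R^h$ whose joint output on $\rho_\theta^{\otimes n}$ is $O(\eta)$-close to $w_\theta\otimes\rho_\theta^{\otimes n}$. Here $w_\theta$ is a probability distribution supported on $\{z:\|z-x_\theta\|\le R\}$.*

*Proof.* Choose $s\in\{0,\dots,N-1\}$ uniformly. Partition $\mathbb R^h$ into half-open cubes of side $R$ with vertices in $(3s\ell+R\mathbb Z)^h$. For each cube $B$, let $M_B$ be the POVM element of the event $\hat x\in B$. Apply the instrument with Kraus operators $\sqrt{M_B}$, and report the center $z$ of $B$.

An interval of length $2\ell$ contains at most one multiple of $3\ell$. Hence, for all but at most $h$ values of $s$, the ball of radius $\ell$ around $x_\theta$ lies in a single cube. For these values of $s$, Eqs. (1) and (2) show that, up to a negligible error, this cube is reported and the state is unchanged. The other values have total probability at most $h/N=O(\eta)$. ∎

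### B. Truncating to a small subspace

The next lemma isolates what remains to be done for each kind of state.

**Lemma 2.** *Suppose we are given an instrument $(\mathcal A_t)_{t\in\mathsf T}$, channels $\mathcal B_t$, finite non-empty sets $\mathsf Y_t$ of locations, and non-zero projectors $Q_{t,y}$ $(y\in\mathsf Y_t)$ of rank at most $L$ on the output of $\mathcal A_t$. Assume that, for every $\theta$:*

*(a) $\sum_t\mathcal B_t\circ\mathcal A_t(\rho_\theta^{\otimes n})$ is $O(\eta)$-close to $\rho_\theta^{\otimes n}$;*

*(b) every ball of radius $r\ge\ell$ contains $O((r/\ell)^{f_q})$ points of each $\mathsf Y_t$;*

*(c) the following quantity is negligible, an empty maximum being zero:*

$$1-\sum_t\ \max_{y\in\mathsf Y_t:\ \|y-x_\theta\|\le\ell}\mathrm{Tr}\big[Q_{t,y}\,\mathcal A_t(\rho_\theta^{\otimes n})\big].$$

*Then there is a protocol with error $O(\eta)$ whose classical memory takes $O(|\mathsf T|\,\ell^{-f_q})$ values and whose quantum memory has dimension $O(L\,\eta^{-f_q})$.*

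*Proof.* We use the following protocol.

- *Encoder.*
  1. Apply the instrument of Lemma 1, obtaining $z$.
  2. Apply the instrument $(\mathcal A_t)$, obtaining $t$. Let $y_0$ be a point of $\mathsf Y_t$ nearest to $z$. Store $(t,y_0)$ in the classical memory.
  3. Let $P$ project onto the span of the ranges of all $Q_{t,y}$ with $\|y-y_0\|\le4R$. Measure $\{P,I-P\}$, and on the second outcome prepare a fixed state in the range of $P$. Store the result in the quantum memory.
- *Decoder.* Find $P$ from $(t,y_0)$, identify the stored state with a state on its range, and apply $\mathcal B_t$.

The locations form a bounded set, so (b) gives $|\mathsf Y_t|=O(\ell^{-f_q})$. It also gives $\operatorname{rank}P=O(L(R/\ell)^{f_q})=O(L\eta^{-f_q})$.

By Lemma 1, at a cost $O(\eta)$ we may assume that step 1 leaves the state intact and that $\|z-x_\theta\|\le R$. Fix such a $z$. If $y\in\mathsf Y_t$ is within $\ell$ of $x_\theta$, then $\|y_0-z\|\le\|y-z\|\le2R$. Thus $\|y-y_0\|\le4R$, and so $P\ge Q_{t,y}$. By (c), the outcome $I-P$ has negligible probability. By (2), step 3 changes the state $\bigoplus_t\mathcal A_t(\rho_\theta^{\otimes n})$ by a negligible amount. Condition (a) now gives the error bound. ∎

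The next two sections establish (a)–(c) with

$$|\mathsf T|=O\big((n\ell/\eta)^{f_c}\big),\qquad L=(\log n)^{O(1)}.\tag{3}$$

## IV. Compression of displaced thermal states

### A. The protocol

The state $\rho_{\alpha,\beta}$ is the mixture of the coherent states $|\alpha+w\rangle$, where $w$ is a centered circular complex Gaussian with $\mathbb E|w|^2=\beta/(1-\beta)$ [15]. A network of beam splitters can apply any unitary matrix to the vector of $n$ coherent amplitudes. Choose one that sends $(1,\dots,1)$ to $(\sqrt n,0,\dots,0)$. It preserves the distribution of the Gaussian noise, and therefore implements

$$\rho_{\alpha,\beta}^{\otimes n}\ \longmapsto\ \rho_{\sqrt n\alpha,\beta}\otimes\rho_{0,\beta}^{\otimes m},\qquad m=n-1.\tag{4}$$

The total photon number $j$ of the last $m$ modes has distribution

$$P_\beta(j)=\binom{m+j-1}{j}(1-\beta)^m\beta^j,$$

with mean $m\beta/(1-\beta)$ and variance $m\beta/(1-\beta)^2$. Given $j$, these modes are maximally mixed on the $j$-photon subspace. To restore them, it is therefore enough to reproduce the distribution of $j$.

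**Lemma 3 (Binning the photon number).** *Fix $\beta_{\max}<1$. The non-negative integers can be split into $O(\sqrt n/\eta)$ bins, each equipped with a probability distribution, so that resampling $j$ within its bin changes $P_\beta$ by $O(\eta)$ in total variation for every $\beta\in[0,\beta_{\max}]$.*

The proof is a short computation, given in the Appendix. The maps required by Lemma 2 are as follows.

- *Instrument $(\mathcal A_t)$.* Apply (4), measure $j$, report its bin $t$, and keep only the first mode.
- *Channel $\mathcal B_t$.* Sample $j$ from bin $t$, prepare the maximally mixed $j$-photon state of $m$ modes, and invert (4).

If $\beta$ is fixed, we use a single label $t$, and $\mathcal B_t$ prepares the known state $\rho_{0,\beta}^{\otimes m}$ before inverting (4).

### B. Error analysis

Condition (a) follows from Lemma 3, and holds exactly when $\beta$ is fixed.

For every $t$, let $\mathsf Y_t$ be a maximal $\ell$-separated subset of the allowed displacements. These displacements form a point if $f_q=0$, a segment or circular arc if $f_q=1$, and a bounded planar set if $f_q=2$. Thus (b) holds.

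Let $Q_{t,y}$ project onto the span of the vectors $D_{\sqrt ny}|i\rangle$ with $0\le i\le K$. Given $\alpha$, choose $y\in\mathsf Y_t$ within $\ell$ of it, and put $\zeta=\sqrt n(\alpha-y)=O(\log n)$. The weight of $\rho_{\sqrt n\alpha,\beta}$ outside $Q_{t,y}$ is the probability that the photon number $J$ of $\rho_{\zeta,\beta}$ exceeds $K$. Given $w$, this number is Poisson with mean $|\zeta+w|^2$. For a constant $u>1$ close enough to $1$, we have

$$\mathbb E\,u^J=\mathbb E\,e^{(u-1)|\zeta+w|^2}\le e^{2(u-1)|\zeta|^2}\,\mathbb E\,e^{2(u-1)|w|^2}=e^{O(\log^2n)}.$$

Hence $\mathrm{Prob}[J>K]\le u^{-K}e^{O(\log^2n)}$, which is negligible. This proves (c), and (3) holds with $L=K+1$.

## V. Compression of finite-dimensional states

### A. Tools from representation theory

For a partition $\lambda$ with at most $d$ rows, let $\pi_\lambda$ be the corresponding irreducible polynomial representation of $GL(d)$. It acts on a Hilbert space $V_\lambda$ of dimension $d_\lambda$, with $\pi_\lambda(g^\dagger)=\pi_\lambda(g)^\dagger$. We use four standard facts [16].

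- *Schur–Weyl duality.* In a suitable basis, $g^{\otimes n}=\bigoplus_{\lambda\vdash n}\pi_\lambda(g)\otimes I_{m_\lambda}$. The multiplicity $m_\lambda$ counts standard tableaux of shape $\lambda$, so $m_\lambda\le n!/\prod_j\lambda_j!$.
- *Weyl's dimension formula.* One has $d_\lambda=\prod_{i<j}(\lambda_i-\lambda_j+j-i)/(j-i)$.
- *Weights.* The space $V_\lambda$ has an orthonormal basis indexed by semistandard tableaux of shape $\lambda$ with entries in $\{1,\dots,d\}$. On the vector of a tableau with $c_j$ entries equal to $j$, the operator $\pi_\lambda(\mathrm{diag}\,\mu)$ acts as $\prod_j\mu_j^{c_j}$.
- *Cartan product.* For partitions $\Lambda$ and $\nu$, the representation $V_\Lambda\otimes V_\nu$ contains a copy of $V_{\Lambda+\nu}$.

For a state $\rho$ of the family with spectrum $\mu$, write $\mu^\lambda=\prod_j\mu_j^{\lambda_j}$ and

$$G_\lambda=\frac{\pi_\lambda(\rho)}{\mu^\lambda},\qquad Z_\lambda=Z_\lambda(\mu)=\mathrm{Tr}\,G_\lambda,\qquad \rho_\lambda=\frac{G_\lambda}{Z_\lambda}.$$

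Then

$$\rho^{\otimes n}=\bigoplus_{\lambda\vdash n}p_\mu(\lambda)\,\rho_\lambda\otimes\frac{I_{m_\lambda}}{m_\lambda},\qquad p_\mu(\lambda)=m_\lambda\,\mu^\lambda Z_\lambda(\mu).\tag{5}$$

A semistandard tableau of shape $\lambda$ is determined by the array $k=(k_{ij})_{i<j}$, where $k_{ij}$ counts the entries $j$ in row $i$. The corresponding eigenvalue of $G_\lambda$ is

$$\prod_{i<j}(\mu_j/\mu_i)^{k_{ij}}\le q^{|k|}.\tag{6}$$

Here $|k|=\sum k_{ij}$, and $q<1$ is the maximum of $\mu_j/\mu_i$ over $i<j$ and over $\Theta$.

The array $k=0$ always occurs. Every array that occurs for $\Lambda$ also occurs for $\Lambda+\nu$: insert $\nu_i$ entries $i$ at the start of each row $i$, which keeps the columns strictly increasing because $\nu_i\ge\nu_{i+1}$. With $b=d(d-1)/2$, it follows that

$$0\le G_\lambda\le I,\qquad 1\le Z_\Lambda\le Z_{\Lambda+\nu}\le(1-q)^{-b}.\tag{7}$$

In particular, $p_\mu(\lambda)$ is at most a constant times the multinomial probability of $\lambda$. Hoeffding's inequality then gives the familiar concentration property [17]:

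$$\mathrm{Prob}\big[\|\lambda/n-\mu\|>\ell\big]\ \text{ is negligible.}\tag{8}$$

Now let $\lambda=\Lambda+\nu$, let $\Pi$ project onto $V_\lambda\subseteq V_\Lambda\otimes V_\nu$, and put $\chi=d_\Lambda/d_\lambda$. Schur's lemma gives $\mathrm{Tr}_\nu\Pi=I/\chi$. Therefore

$$\mathcal C_{\lambda\to\Lambda}(X)=\mathrm{Tr}_\nu X,\qquad \mathcal C_{\Lambda\to\lambda}(X)=\chi\,\Pi(X\otimes I)\Pi$$

are channels. They are the generalized cloning maps of [9], [11]. Theorem 2 of [9] bounds their error with a constant depending on the spectrum. We prove the following operator version, starting from the factorization of $\pi_\lambda(\rho)$ also noted in [9].

**Lemma 4 (Changing the representation).** *With the notation above,*

$$\mathcal C_{\Lambda\to\lambda}(\rho_\Lambda)\ge\chi\,\rho_\lambda,\qquad \rho_\Lambda\ge\chi\,\mathcal C_{\lambda\to\Lambda}(\rho_\lambda),\qquad \chi\le Z_\Lambda/Z_\lambda\le1 .$$

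*In particular, each channel produces its target state up to trace distance $1-\chi$.*

*Proof.* The operator $G_\Lambda\otimes G_\nu$ commutes with $\Pi$ and restricts to $G_\lambda$ on its range. Since $G_\nu\le I$,

$$\Pi(G_\Lambda\otimes I)\Pi\ \ge\ \Pi(G_\Lambda\otimes G_\nu)\Pi=G_\lambda$$

and

$$\mathrm{Tr}_\nu G_\lambda=G_\Lambda^{1/2}\,\mathrm{Tr}_\nu\big[(I\otimes G_\nu)\Pi\big]\,G_\Lambda^{1/2}\ \le\ G_\Lambda^{1/2}\,(\mathrm{Tr}_\nu\Pi)\,G_\Lambda^{1/2}=G_\Lambda/\chi .$$

Taking the trace in the second line gives $Z_\lambda\le Z_\Lambda/\chi$. Normalizing both lines and using $Z_\Lambda\le Z_\lambda$ gives the two operator inequalities. Finally, states with $\tau\ge\chi\tau'$ satisfy $\frac12\|\tau-\tau'\|_1\le1-\chi$. ∎

### B. The protocol

- *Preprocessing.* Choose a maximal $\ell$-separated subset of the spectra of the family. It has $O(\ell^{-f_c})$ points. For each $\lambda\vdash n$, let $\hat\mu$ be a point of this subset nearest to $\lambda/n$. If $\|\lambda/n-\hat\mu\|>2\ell$, give $\lambda$ a failure label. Otherwise give it the label
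$$t=\Big(\hat\mu,\ \big(\lfloor \ell S_j(\lambda)/\eta\rfloor\big)_{j\in F}\Big),\qquad S_j(\lambda)=\frac{\lambda_j}{\hat\mu_j}-\frac{\lambda_d}{\hat\mu_d}.$$
For each such label that occurs, let $\mathsf C_t$ be the set of partitions carrying it. Define a partition $\Lambda=\Lambda_t$ by
$$\Lambda_j-\Lambda_{j+1}=\min_{\lambda\in\mathsf C_t}(\lambda_j-\lambda_{j+1}),\qquad j=1,\dots,d,$$
where $\Lambda_{d+1}=\lambda_{d+1}=0$. Then $\lambda-\Lambda$ is a partition for every $\lambda\in\mathsf C_t$.
- *Instrument $(\mathcal A_t)$.* Measure $\lambda$ in (5) and discard the multiplicity space. Apply $\mathcal C_{\lambda\to\Lambda}$, and report only the label $t$.
- *Channel $\mathcal B_t$.* Sample $\lambda'\in\mathsf C_t$ from the conditional distribution $p_{\hat\mu}(\lambda'|t)$. Apply $\mathcal C_{\Lambda\to\lambda'}$, and append the maximally mixed state of the multiplicity space.

For the failure label, $\mathcal A_t$ outputs a one-dimensional system and $\mathcal B_t$ prepares a fixed state. In that case we let $\mathsf Y_t$ be any single location and set $Q_{t,y}=1$.

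Since $S_j(\lambda)=O(n\ell)$, the number of labels is $O(\ell^{-f_c}(n\ell^2/\eta)^{f_c})$, as required by (3).

### C. Error analysis

Fix $\rho=\rho_\theta$, with spectrum $\mu$. Call a label *good* if it is not the failure label and $\|\hat\mu-\mu\|\le3\ell$. Every $\lambda$ with $\|\lambda/n-\mu\|\le\ell$ has a good label. By (8), the other labels have negligible total probability.

For $\lambda\in\mathsf C_t$ and $i<j$, both $\lambda_i-\lambda_j$ and $\Lambda_i-\Lambda_j$ equal $n(\hat\mu_i-\hat\mu_j)+O(n\ell)$. The eigenvalue gaps are bounded away from zero, so Weyl's formula gives

$$d_\Lambda/d_\lambda=1-O(\ell).\tag{9}$$

*Condition (a).* Let $t$ be good and let $\lambda,\lambda'\in\mathsf C_t$. By Lemma 4 and (9), we have $Z_\lambda/Z_{\lambda'}=1+O(\ell)$ at both $\mu$ and $\hat\mu$. Hence (5) gives

$$\begin{aligned}
\ln\frac{p_\mu(\lambda)}{p_{\hat\mu}(\lambda)}-\ln\frac{p_\mu(\lambda')}{p_{\hat\mu}(\lambda')}
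&=\sum_{j=1}^d(\lambda_j-\lambda'_j)\ln\frac{\mu_j}{\hat\mu_j}+O(\ell)\\
&=\sum_{j\in F}(\mu_j-\hat\mu_j)\big(S_j(\lambda)-S_j(\lambda')\big)+O(n\ell^3)\\
&=O(\eta).
\end{aligned}$$

The second line uses $\ln(\mu_j/\hat\mu_j)=(\mu_j-\hat\mu_j)/\hat\mu_j+O(\ell^2)$, together with $\lambda_j-\lambda_j'=O(n\ell)$ and $\mu_d-\hat\mu_d=-\sum_{j\in F}(\mu_j-\hat\mu_j)$. The third line uses $|S_j(\lambda)-S_j(\lambda')|\le\eta/\ell$.

Thus the ratio $p_\mu/p_{\hat\mu}$ is constant on $\mathsf C_t$ up to a factor $1+O(\eta)$. Consequently $p_{\hat\mu}(\cdot|t)$ is $O(\eta)$-close to $p_\mu(\cdot|t)$.

By Lemma 4 and (9), the normalized output of $\mathcal A_t$ is $O(\ell)$-close to $\rho_\Lambda$. For the same reason, $\mathcal B_t(\rho_\Lambda)$ is $O(\ell)$-close to

$$\bigoplus_{\lambda\in\mathsf C_t}p_{\hat\mu}(\lambda|t)\,\rho_\lambda\otimes\frac{I_{m_\lambda}}{m_\lambda}.$$

Replace $p_{\hat\mu}(\cdot|t)$ by $p_\mu(\cdot|t)$, average over $t$, and compare with (5). This proves (a).

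*Condition (b).* Let $\mathsf Y_t$ be a maximal $\ell$-separated set of states of the family whose spectra are within $3\ell$ of $\hat\mu$. By (A1) and (A2), the set $\Theta$ is a finite union of pieces on which $\theta\mapsto\rho_\theta$ is bi-Lipschitz.

Consider the points of $\mathsf Y_t$ that come from one piece and lie in a ball of radius $r\ge\ell$. Their parameters are $\Omega(\ell)$-separated. They lie in a box with $f_q$ sides of length $O(r)$ and $f_c$ sides of length $O(\ell)$. Comparing volumes shows that there are $O((r/\ell)^{f_q})$ of them.

*Condition (c).* For $\sigma\in\mathsf Y_t$, let $Q_{t,\sigma}$ project onto the eigenvectors of $\sigma_\Lambda$ whose arrays satisfy $|k|\le K$. Its rank is at most $L=(K+1)^b$, as required by (3). Equations (6) and (7) give

$$\mathrm{Tr}\big[(I-Q_{t,\sigma})\sigma_\Lambda\big]\le\sum_{|k|>K}q^{|k|}\le q^{K/2}(1-\sqrt q)^{-b}.$$

Lemma 4 and (9) give $\mathcal A_t(\sigma^{\otimes n})\le2\sigma_\Lambda$. Hence the operator $E=\mathcal A_t^\dagger(I-Q_{t,\sigma})$ satisfies $0\le E\le I$ and $\mathrm{Tr}[\sigma^{\otimes n}E]=O(q^{K/2})$.

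If $t$ is good, we can choose $\sigma\in\mathsf Y_t$ with $\|\rho-\sigma\|\le\ell$. Then

$$\mathrm{Tr}[\rho^2\sigma^{-1}]=1+\mathrm{Tr}[(\rho-\sigma)^2\sigma^{-1}]=1+O(\ell^2).$$

Write $\rho^{\otimes n}E=(\rho\sigma^{-1/2})^{\otimes n}\cdot(\sigma^{1/2})^{\otimes n}E$. The Cauchy–Schwarz inequality and $E^2\le E$ give

$$\mathrm{Tr}[\rho^{\otimes n}E]\le\big(\mathrm{Tr}[\rho^2\sigma^{-1}]\big)^{n/2}\big(\mathrm{Tr}[\sigma^{\otimes n}E]\big)^{1/2}\le e^{O(\log^2n)}\,q^{K/4}.$$

This bound is negligible, and remains so after summing over the polynomially many good labels. This proves (c).

### D. Total memory cost

For both kinds of states, Lemma 2 and Eq. (3) yield a protocol with error $O(n^{-\gamma})$. Its classical memory takes

$$O\Big(\big(n^{1/2+\gamma}\log n\big)^{f_c}\big(\sqrt n/\log n\big)^{f_q}\Big)=o\big(n^{(1/2+\delta)f_c+f_q/2}\big)$$

values. Its quantum memory has dimension at most $n^{\gamma f_q}(\log n)^{O(1)}$, which is $o(n^{\delta f_q})$ when $f_q\ge1$. This proves the first part of Theorem 1 for $f_q\ge1$.

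If $f_q=0$, the protocol uses $O(\log\log n)$ qubits, and (A3) lets us remove them. For qudits, the states $\rho_{\Lambda_t}$ and the projectors $Q_{t,y}$ can all be taken diagonal in one known basis of $V_{\Lambda_t}$. For displaced thermal states, the basis $\{D_{\sqrt n\alpha}|i\rangle\}$ plays the same role.

On average over $t$, the stored state is $O(\eta)$-close to a state diagonal in this basis. Measuring it in this basis therefore adds an error $O(\eta)$. The outcome takes $O(\log\log n)$ classical bits, which fit into the unused $(\delta-\gamma)f_c\log n$ bits. The first part of Theorem 1 is proved. ∎

## VI. Optimality of the memory size

For qudits, the measurement (1) estimates $\rho_\theta$ within $\ell$ with probability $1-o(1)$. For displaced thermal states, the same can be done for the pair $(\alpha,\beta/(1-\beta))$. Indeed, apply (4), divide the heterodyne outcome of the first mode by $\sqrt n$, and measure $j/m$ on the others. Both estimates are unbiased with variance $O(1/n)$, so Chebyshev's inequality applies.

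By (A1) and (A2), the estimated quantity is a bi-Lipschitz function of $\theta$ on some cube in $\Theta$. We can therefore choose $M=\Omega(\ell^{-f})$ parameters $\theta_1,\dots,\theta_M$ at which its values are more than $2\ell$ apart. Rounding the estimate gives a POVM $\{E_i\}$ with $\mathrm{Tr}[E_i\rho_{\theta_i}^{\otimes n}]\ge1-o(1)$, uniformly in $i$.

We now apply the standard dimension bound for transmitting classical messages [18]. Consider a protocol with error $\epsilon$ whose whole memory, classical and quantum, has dimension $\Delta$. Every state of the memory is at most the identity, and $\mathcal D_n^\dagger$ is unital. Hence

$$M\big(1-o(1)-\epsilon\big)\le\sum_i\mathrm{Tr}\big[\mathcal D_n^\dagger(E_i)\,\mathcal E_n(\rho_{\theta_i}^{\otimes n})\big]\le\sum_i\mathrm{Tr}\,\mathcal D_n^\dagger(E_i)=\Delta .$$

If $\Delta\le n^{f/2-\delta'}$, then $\Delta/M=O(n^{-\delta'}\log^fn)$, and so $\epsilon\to1$. This completes the proof of Theorem 1. ∎

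## VII. Conclusion

For regular families, the compression theorem of [1] follows from two properties of $\rho_\theta^{\otimes n}$. The state can be located roughly with little disturbance. Moreover, once a classical label has been extracted and the parts that can be prepared afresh have been discarded, it has essentially polylogarithmic rank. Neither property requires a Gaussian limit, which is why the Q-LAN exponent disappears from the error.

Our constants deteriorate as eigenvalues approach each other or approach zero, and we claim no uniform bound in those limits. The estimate in Lemma 4 does not depend on the spectrum, so it may be a useful starting point for families that contain degenerate states.

## Appendix: Proof of Lemma 3

Let $\mathsf I_t=\{j:t\eta\le\sqrt j<(t+1)\eta\}$ for $0\le t<\lceil C\sqrt n/\eta\rceil$, where $C^2=1+\beta_{\max}/(1-\beta_{\max})$. Equip each non-empty $\mathsf I_t$ with the uniform distribution. Put all remaining integers in one further bin, with any distribution. These integers exceed the mean of $P_\beta$ by at least $n$, so this bin has probability $O(1/n)$ by Chebyshev's inequality.

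Suppose that $j-1$ and $j$ both lie in $\mathsf I_t$. The real interval defining $\mathsf I_t$ then has length $(2t+1)\eta^2$ between $1$ and $3\eta\sqrt j$, so $|\mathsf I_t|\le6\eta\sqrt j$. Within a bin, $P_\beta$ differs from its average by at most the sum of its absolute increments. Resampling within the bins $\mathsf I_t$ therefore changes $P_\beta$, in the $1$-norm, by at most

$$6\eta\sum_{j\ge1}\sqrt j\,\big|P_\beta(j)-P_\beta(j-1)\big| .$$

For $\beta=0$ the sum equals $1$. For $\beta>0$ and $j\ge1$,

$$P_\beta(j)-P_\beta(j-1)=P_\beta(j)\,\frac{\beta(m-1)-(1-\beta)j}{\beta(m+j-1)} .$$

The denominator is at least $\beta m$. Under $P_\beta$, the numerator has mean square $m\beta+\beta^2\le n\beta$. By the Cauchy–Schwarz inequality, the sum is at most

$$\frac1{\beta m}\sqrt{\frac{m\beta}{1-\beta}}\,\sqrt{n\beta}=\sqrt{\frac{n}{m(1-\beta)}}=O(1).$$

The total change is thus $O(\eta)$. ∎
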